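# Axiomatizing the median rule on all judgment aggregation agendas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median rule is the counterpart of Kemeny's rule in judgment aggregation. We prove that, among irresolute rules defined on all finite agendas, it is the only one that satisfies majority-preservation, reinforcement, neutrality and loser independence. The last property says that the outcome does not change when the integrity constraint excludes judgment sets that no voter holds and that are not selected. Neither continuity nor any regularity of the agenda is assumed. If neutrality is replaced by continuity, then for a fixed set of at least four issues we obtain exactly the weighted median rules. Both results come from an analysis of a single agenda on which majority margins can point in every rational direction. On such an agenda, a continuous, majority-preserving and reinforcing rule is determined by the profiles whose majority judgments form a minimal inconsistent set.

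## 1 Introduction

In judgment aggregation a group has to answer several logically related yes-no questions. Voting on each question separately may give inconsistent answers [8], and a rule must then decide which majorities to overrule.

Many rules have been proposed for this purpose. A prominent one is the *median rule*, which minimizes the total Hamming distance to the voters and has been introduced under several names [2, 4, 5, 11]. Lang, Pigozzi, Slavkovik, van der Torre and Vesic [7] compare ten rules. Seven are majority-preserving, and of these only the median rule satisfies reinforcement. They close by asking for axiomatizations of rules and of families of rules.

For the median rule there are answers on restricted classes of agendas. Young and Levenglick [17] characterize it for rankings, where it is Kemeny's rule, by neutrality, reinforcement and a Condorcet property. Their argument uses the symmetries of the set of rankings, and a general agenda has no symmetries. McMorris, Mulder and Roberts [10] treat median graphs, where majorities never conflict. The most general result we know is due to Nehring and Pivato [14]. Under regularity conditions on the agenda, they characterize the rule by reinforcement, continuity and ensemble supermajority efficiency. This last axiom requires smaller majorities to yield to larger ones, also when several aggregation problems are pooled. They also cover given issue weights, and different constraints on inputs and outputs.

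We make three contributions.

First, we characterize the median rule on all agendas (Theorem 3). It is the only rule that satisfies majority-preservation, reinforcement, neutrality and *loser independence*: excluding a judgment set that nobody holds and that is not selected has no effect. Six of the seven majority-preserving rules in [7] are easily seen to be neutral and loser-independent, so reinforcement is the axiom that singles out the median rule. None of the four axioms compares the sizes of two majorities.

Second, we characterize a family of rules (Theorem 4). If neutrality is replaced by continuity and there are at least four issues, the rules obtained are exactly the weighted median rules. The weights are derived from the axioms. With three issues there are further rules, which we determine.

Third, we study a single agenda, assuming that majority margins can point in every rational direction. A continuous, majority-preserving and reinforcing rule is then determined by how it resolves minimal inconsistent sets (Theorem 1). A variant without continuity (Theorem 2) gives the Young–Levenglick characterization for majority-preserving rules as a special case. It also shows that, on these agendas, the unweighted characterization of Nehring and Pivato does not need ensembles.

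As in [7], rules are irresolute and voters obey the same constraint as the outcome. This is the source of the main difficulty. In belief merging [6] the inputs may violate the constraint, so a constraint with two models reveals how any two outcomes compare. Here the voters' judgment sets can never be excluded, and such comparisons are unavailable. From Young [15, 16] we borrow the cancellation argument and the use of convex cones in Section 4.1.

Section 2 fixes the notation and Section 3 defines the properties. Section 4 treats a single agenda. Section 5 lets the constraint vary and proves the two characterizations. Section 6 collects the results.

## 2 Preliminaries

An agenda consists of $m$ issues $(\varphi_k,\neg\varphi_k)$ and an integrity constraint. We write a complete judgment set as a vector $x\in\Omega=\{-1,1\}^m$, where $x_k=1$ means that $\varphi_k$ is accepted. We identify the agenda with the nonempty set $X\subseteq\Omega$ of its complete and consistent judgment sets. Every nonempty $X$ arises from atomic issues and a suitable constraint.

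An *$X$-profile* is a nonempty finite sequence $P=\langle x^1,\dots,x^n\rangle$ of elements of $X$. We write $P+Q$ for concatenation and $tP$ for $t$ copies of $P$. The *margin* of $P$ is $\mu(P)=\sum_i x^i$. Its sign vector is the majoritarian judgment set of $P$.

We say that $x$ *agrees with* $\mu\in\mathbb R^m$ if $x_k\mu_k\ge0$ for all $k$. The set of elements of $X$ that agree with $\mu$ is $\mathrm{ext}_X(\mu)$. A profile $P$ is *majority-consistent* if $\mathrm{ext}_X(\mu(P))\neq\emptyset$.

Let $D(x,y)$ be the set of issues on which $x$ and $y$ differ. Let $[x,y]$ be the set of $z\in\Omega$ that coincide with $x$ and $y$ outside $D(x,y)$. Equivalently, $z\in[x,y]$ if and only if $z$ agrees with $x+y$. The unit vectors are $e_k$, and $\mathbb R^D$ is the space of vectors that vanish outside $D$.

A *rule on $X$* maps each $X$-profile to a nonempty subset of $X$. A *rule on $m$ issues* is a family $F=(F_X)$ with one rule for each nonempty $X\subseteq\Omega$. A rule in the sense of [7] gives such a family for each $m$, by restriction to atomic issues. If the rule treats isomorphic agendas alike, these families determine it on all agendas.

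**Definition 1 (Weighted median rules).** For $w\in\mathbb R^m_{>0}$, let
$$\mathrm{MED}^w_X(\mu)=\operatorname*{argmax}_{x\in X}\sum_k w_k\mu_kx_k,\qquad \mathrm{MED}^w_X(P)=\mathrm{MED}^w_X(\mu(P)).$$
The *median rule* $\mathrm{MED}$ is the case $w=(1,\dots,1)$.

**Definition 2 (Dilemmas and repairs).** Let $c\in\{-1,0,1\}^m$ have support $C$. It is a *dilemma* of $X$ if it is minimally inconsistent: no element of $X$ agrees with $c$, but for each $k\in C$ some $x\in X$ coincides with $c$ on $C\setminus\{k\}$. Such an $x$ is a *$k$-repair*, or simply a *repair*, of $c$.

For a dilemma $c$, the set $\mathrm{MED}_X(c)$ consists exactly of its repairs.

Following [12], $X$ is *McGarvey* if $0$ is an interior point of its convex hull. Equivalently, no $v\ne0$ satisfies $v\cdot x\le0$ for all $x\in X$. Every rational vector then has a positive multiple that is the margin of an $X$-profile.

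A superset of a McGarvey agenda is McGarvey. Every dilemma $c$ of a McGarvey agenda has at least three nonzero entries, since otherwise $c\cdot x\le0$ on $X$. The preference agenda with the transitivity constraint is McGarvey [9].

**Example 1.** Consider the following profile.

| Voters | $p$ | $q$ | $p\wedge q$ |
|---|---|---|---|
| $x^1$ | + | + | + |
| $x^2$ | + | − | − |
| $x^3$ | − | + | − |
| margin | 1 | 1 | −1 |

Its margin is a dilemma whose repairs are $x^1,x^2,x^3$. The agenda is not McGarvey, as $v=(-1,0,1)$ shows. It becomes McGarvey if $p\wedge q$ is replaced by $p\leftrightarrow q$.

## 3 Properties of rules

The first three properties concern one agenda. A rule on $m$ issues has one of them when every $F_X$ has it.

**Definition 3.** A rule $F$ on $X$ satisfies

- *majority-preservation* if $F(P)=\mathrm{ext}_X(\mu(P))$ for every majority-consistent $P$;
- *reinforcement* if $F(P+Q)=F(P)\cap F(Q)$ whenever this intersection is nonempty;
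- *continuity* if, for all $P$ and $Q$, we have $F(tP+Q)\subseteq F(P)$ for all sufficiently large $t$.

The other two properties relate different agendas. A *relabelling* is a linear map of $\mathbb R^m$ that permutes the coordinates and changes some of their signs.

**Definition 4.** A rule $F$ on $m$ issues satisfies

- *neutrality* if $F_{\pi X}(\pi P)=\pi F_X(P)$ for every relabelling $\pi$;
- *loser independence* if, whenever $X\subseteq Y$ and $P$ is an $X$-profile with $F_Y(P)\subseteq X$, we have $F_X(P)=F_Y(P)$.

Neutrality is meant as in voting theory: names do not matter. Loser independence is the outcast condition of choice theory [1, 3], restricted to alternatives that no voter holds. It is weaker than the analogue of the merging postulates IC7 and IC8 [6], because it says nothing when a winner is excluded.

**Proposition 1.** *Every weighted median rule satisfies majority-preservation, reinforcement, continuity and loser independence. The median, maximal Condorcet, maxcard Condorcet, ranked agenda, leximax and Young rules of [7] satisfy majority-preservation, neutrality and loser independence.*

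*Proof.* The score in Definition 1 is additive over voters, which gives reinforcement and continuity. It is at most $\sum_k w_k|\mu_k|$, with equality exactly when $x$ agrees with $\mu$. This gives majority-preservation. For the other five rules majority-preservation is Proposition 1 of [7]. Neutrality of all six is immediate from their definitions.

Each rule in the statement selects the undominated elements of $X$ for a strict partial order on $\Omega$ that depends only on $P$. For a weighted median rule, compare scores. For the Young rule, compare judgment sets by the size of the largest subprofile with whose margin they agree. The remaining orders are listed in Section 6.2 of [7]. If all undominated elements of $Y$ lie in $X$, they remain undominated in $X$, and every other element of $X$ is dominated by one of them. ∎

## 4 Majority-preservation and reinforcement

Throughout this section $X$ is a McGarvey agenda, and we omit the subscript $X$. In the lemmas, $F$ and $G$ are majority-preserving rules on $X$ that satisfy reinforcement.

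### 4.1 Margins and cells

**Lemma 1.** *If $\mu(P')$ is a positive multiple of $\mu(P)$, then $F(P)=F(P')$.*

*Proof.* Reinforcement gives $F(tP)=F(P)$, so we may assume that the margins are equal. Choose a profile $Q$ and a positive integer $t$ with $\mu(Q)=-t\mu(P)$. The profiles $tP+Q$ and $Q+tP'$ have margin $0$, so both select all of $X$. Hence $F(tP)=F(tP+Q+tP')=F(tP')$. ∎

We may therefore write $F(\mu)$ for $\mu\in\mathbb Q^m$. Majority-preservation and reinforcement carry over to these vectors. Arguments of $F$ are always rational.

**Lemma 2.** *Let $x\in F(\mu)$.*

*(a) If $x$ agrees with $\nu$, then $F(\mu+\nu)=F(\mu)\cap\mathrm{ext}(\nu)$. In particular, $F(\mu+\varepsilon x)=\{x\}$ for $\varepsilon>0$.*

*(b) If the sign vector of $\mu$ is a dilemma $c$, then $x$ is a $k$-repair of $c$ for some $k$, and $F(\mu)$ contains all $k$-repairs.*

*Proof.* Part (a) follows from $F(\nu)=\mathrm{ext}(\nu)$ and reinforcement.

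For (b), choose $k\in C$ with $x_k=-c_k$, and let $y$ be any $k$-repair. Since $k\notin D(x,y)$, the vector $y$ agrees with $\mu$ on $D(x,y)$. So $y$ agrees with $\mu'=\mu+N(x+y)$ for large $N$. By majority-preservation and (a),
$$\mathrm{ext}(\mu')=F(\mu')=F(\mu)\cap[x,y].$$
Thus $y\in F(\mu)$. Moreover $x$ agrees with $\mu'$, so $\mu$ vanishes on $D(x,y)$. Hence $x$ is also a $k$-repair. ∎

The *cell* $K_x$ of $x\in X$ is the closure in $\mathbb R^m$ of $\{\mu\in\mathbb Q^m: x\in F(\mu)\}$.

**Lemma 3.**

*(a) The cells are closed convex cones that cover $\mathbb R^m$. The cell $K_x$ contains every vector with which $x$ agrees.*

*(b) If $\mu$ is a rational interior point of $K_x$, then $F(\mu)=\{x\}$.*

*(c) For $x\ne y$ there is a linear form*
$$h_{xy}(\mu)=\sum_{k\in D(x,y)}a_kx_k\mu_k,\qquad a_k\ge0\text{ and not all }a_k\text{ zero},$$
*that is nonnegative on $K_x$ and nonpositive on $K_y$.*

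*(d) If $F$ is continuous, then $F(\mu)=\{x:\mu\in K_x\}$ for rational $\mu$.*

*Proof.* Part (a) follows directly from the two axioms and the finiteness of $X$.

(b) The point $\mu$ is interior to a simplex with vertices in $K_x$. After a small perturbation the vertices are rational vectors at which $x$ is selected. The barycentric coordinates of $\mu$ are then rational, so reinforcement gives $x\in F(\mu)$. Apply this to $\mu-\varepsilon x$ for small $\varepsilon$, and use Lemma 2(a).

(c) The two cones have nonempty interiors by (a), and these are disjoint by (b). So a nonzero linear form separates them. The vector $x_ke_k$ lies in $K_x$, and also in $K_y$ when $k\notin D(x,y)$. This gives the stated coefficients.

(d) If $\mu\in K_x$, then $\mu+\varepsilon x$ is interior to $K_x$ for every $\varepsilon>0$. By (b) it selects only $x$, so continuity gives $x\in F(\mu)$. The converse holds by definition. ∎

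We fix such forms, with $h_{yx}=-h_{xy}$. The cell of $x$ under $\mathrm{MED}^w$ is $\{\mu\in\mathbb R^m:x\in\mathrm{MED}^w(\mu)\}$, since this closed convex cone has nonempty interior.

### 4.2 Dilemmas

**Definition 5.** A *balance point* of a dilemma $c$, for the rule $F$, is a real vector with sign vector $c$ that lies in the cell of every repair of $c$.

For example, $(c_k/w_k)_k$ is a balance point for $\mathrm{MED}^w$. We will show that one balance point for each dilemma determines all the cells.

**Lemma 4.** *Let $x,y\in X$ and let $k,l\in D(x,y)$ be distinct. Suppose that no $z\in X\cap[x,y]$ has $z_k=x_k$ and $z_l=y_l$. Then there is a dilemma $c$ with $c_k=x_k$ and $c_l=y_l$ whose other judgments are shared by $x$ and $y$. Both $x$ and $y$ are repairs of $c$. If $p$ is a balance point of $c$, the coefficients of $h_{xy}$ satisfy*
$$a_k|p_k|=a_l|p_l|.$$

*Proof.* The shared judgments, together with $x_k$ and $y_l$, are inconsistent. Take a minimal inconsistent subset $c$. It contains $x_k$ because $y$ is consistent, and it contains $y_l$ because $x$ is consistent. So $x$ is an $l$-repair and $y$ is a $k$-repair. Finally, $p\in K_x\cap K_y$ gives $h_{xy}(p)=0$. ∎

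**Lemma 5.** *Suppose that every dilemma has a balance point. If $\mu\in K_y$ and some $z\in X$ agrees with $\mu$, then $y$ agrees with $\mu$.*

*Proof.* Suppose that $V=\{k:y_k\mu_k<0\}$ is nonempty. Note that $V\subseteq D(z,y)$. Among the $x\in X\cap[z,y]$ for which $D(x,y)$ meets $V$, choose one closest to $y$. Fix $k\in D(x,y)\cap V$.

No element of $X\cap[x,y]$ other than $x$ has $k$-th coordinate $x_k$. So Lemma 4 applies to every $l\in D(x,y)\setminus\{k\}$. If $a_k$ were zero, all coefficients of $h_{xy}$ would be zero. Hence $a_k>0$.

On $D(x,y)$ the vector $x$ coincides with $z$, so it agrees with $\mu$ there, and $x_k\mu_k>0$. Therefore $h_{xy}(\mu)>0$, which contradicts $\mu\in K_y$. ∎

The next lemma is the central step of the paper.

**Lemma 6.** *If every dilemma has a common balance point for $F$ and $G$, then $F$ and $G$ have the same cells.*

*Proof.* Write $K_x,h_{xy}$ for $F$ and $K'_x,h'_{xy}$ for $G$. Call $(x,y)$ a *conflict* if $x\ne y$ and $K_x\cap K'_y$ has nonempty interior. If there is no conflict, then $K'_x$ contains a dense subset of $K_x$ and conversely, and we are done.

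Otherwise choose a conflict $(x,y)$ for which $D=D(x,y)$ is smallest. Put $I=X\cap[x,y]$.

*Step 1: restriction to the issues in $D$.* Let $\nu\in\mathbb R^D$. Some cell $K_z$ contains $\nu+N(x+y)$ for arbitrarily large $N$. Since it is a closed cone, it contains $x+y$. So $z\in I$ by Lemma 5, and $K_z$ contains $\nu+N(x+y)$ for all large $N$.

The forms $h_{uv}$ and $h'_{uv}$ for distinct $u,v\in I$ involve only coordinates in $D$. Their kernels cut $\mathbb R^D$ into open chambers. Let $\nu$ lie in a chamber. Any $z\in I$ whose cell contains $\nu+N(x+y)$ for some $N$ satisfies $h_{zu}(\nu)>0$ for all $u\in I\setminus\{z\}$. So $z$ is unique and depends only on the chamber. The rule $G$ gives an element $z'\in I$ in the same way. We call $(z,z')$ the *label* of the chamber.

For a chamber with label $(z,z')$, the cone $K_z\cap K'_{z'}$ contains $\nu+N(x+y)$ for each $\nu$ in the chamber and large $N$. It also contains $x_ke_k$ for $k\notin D$. These vectors span $\mathbb R^m$, so the cone has nonempty interior. By the minimality of $D$, every label satisfies
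$$z=z'\quad\text{or}\quad D(z,z')=D.\tag{1}$$

Some chamber has label $(x,y)$. Indeed, choose $\mu\in K_x\cap K'_y$ whose restriction $\nu$ to $D$ lies in a chamber. For large $N$, both $x$ and $y$ agree with $\nu+N(x+y)-\mu$. Hence $\nu+N(x+y)\in K_x\cap K'_y$.

*Step 2: the conflict spreads.* The chamber just found lies in the open convex set
$$W=\{\nu\in\mathbb R^D: h_{xy}(\nu)>0>h'_{xy}(\nu)\}.$$
We claim that every chamber in $W$ has label $(x,y)$. If not, since $W$ is convex, there are two chambers in $W$, separated by exactly one of the hyperplanes, with labels $(x,y)$ and $(z,z')\ne(x,y)$.

The inequalities defining $W$ give $z\ne y$ and $z'\ne x$. If $z=x$, then (1) gives $z'\in\{x,y\}$, and both possibilities are excluded. So $z\ne x$, and similarly $z'\ne y$.

Both $h_{xz}$ and $h'_{yz'}$ are positive on the first chamber and negative on the second. They therefore have the same kernel and are positive multiples of each other. But the nonzero coefficients of $h_{xz}$ have the signs of $x$, and those of $h'_{yz'}$ have the signs of $y$. These signs are opposite on $D$, which proves the claim.

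*Step 3: reduction to two issues.* Write
$$h_{xy}(\nu)=\sum_{k\in D}a_kx_k\nu_k,\qquad h'_{xy}(\nu)=\sum_{k\in D}b_kx_k\nu_k.$$
Since $W\ne\emptyset$, the nonnegative vectors $a$ and $b$ are not proportional. Choose $k,l\in D$ with $\delta=a_kb_l-a_lb_k>0$, and put
$$\nu=(a_l+b_l)\,x_ke_k+(a_k+b_k)\,y_le_l .$$
Then $h_{xy}(\nu)=\delta$ and $h'_{xy}(\nu)=-\delta$, so $\nu\in W$.

Suppose that some $z\in I$ has $z_k=x_k$ and $z_l=y_l$. Then $z$ agrees with $\nu$, and hence with a nearby point that lies in a chamber of $W$. That chamber has label $(z,z)$, contrary to Step 2.

So Lemma 4 applies. A common balance point $p$ of the resulting dilemma satisfies $a_k|p_k|=a_l|p_l|$ and $b_k|p_k|=b_l|p_l|$. This gives $\delta=0$, a contradiction. ∎

Continuity ensures that balance points exist.

**Lemma 7.** *Let $F$ and $G$ be continuous, and suppose they coincide on all rational vectors whose sign vector is a given dilemma $c$. Then $c$ has a common balance point. In particular, every dilemma has a balance point for a continuous rule.*

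*Proof.* Let $\Delta$ be the simplex with vertices $c_ke_k$, $k\in C$. Let $A_k$ be the set of points of $\Delta$ that lie in the cells of all $k$-repairs, for both rules. The sets $A_k$ are closed. They cover the rational points in the relative interior of $\Delta$ by Lemma 2(b), so they cover $\Delta$. By Lemma 3(a), $A_k$ contains the facet $p_k=0$.

A standard fixed-point argument gives a point in all the $A_k$. Suppose there is none, and order $C$ cyclically. Map $p$ to the point of $\Delta$ whose $(k+1)$-th barycentric coordinate is proportional to the distance from $p$ to $A_k$. By Brouwer's theorem this map has a fixed point $p$. If $p\in A_k$, then $p_{k+1}=0$, so $p\in A_{k+1}$. Thus $p$ lies in all the sets after all.

Let $p\in\bigcap_kA_k$. It remains to show that $p_l\ne0$ for every $l\in C$. Suppose $p_l=0$. Choose $k$ with $p_k\ne0$ and a $k$-repair $x$. By rescaling $p$ and adding a vector with which $x$ agrees, we find that $K_x$ contains
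$$\mu=c_ke_k+N\sum_{j\in C\setminus\{k,l\}}c_je_j$$
for a large integer $N$. Then $x\in F(\mu)$ by Lemma 3(d). But an $l$-repair agrees with $\mu$ and $x$ does not, contrary to majority-preservation. ∎

**Theorem 1.** *Let $F$ and $G$ be rules on a McGarvey agenda that satisfy majority-preservation, reinforcement and continuity. If they coincide on every profile whose majoritarian judgment set is a dilemma, then they coincide on all profiles.*

*Proof.* By Lemmas 7 and 6 they have the same cells. By Lemma 3(d) they are equal. ∎

### 4.3 Ties

Without continuity, the cells need not determine which tied judgment sets are selected. For the median rule, the ties at the dilemmas settle this question too.

**Theorem 2.** *On a McGarvey agenda, the median rule is the only rule that satisfies majority-preservation and reinforcement and that, for every dilemma $c$, selects all repairs of $c$ whenever the margin is a positive multiple of $c$.*

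*Proof.* The median rule has these properties. Let $F$ have them too. Each dilemma is its own balance point for both $F$ and $\mathrm{MED}$. By Lemma 6 the two rules have the same cells, so $F(\mu)\subseteq\mathrm{MED}(\mu)$ for all $\mu$.

It remains to prove the following statement, which we do by induction on $|D(x,y)|$:
$$\text{for all }\mu\text{ and all }x,y\in\mathrm{MED}(\mu),\qquad x\in F(\mu)\iff y\in F(\mu).$$

Fix $x\ne y$. Put $D=D(x,y)$, $I=X\cap[x,y]$, and
$$T=\{\nu\in\mathbb R^D:\ \nu\cdot x=0\ \text{ and }\ \nu\cdot z\le0\text{ for all }z\in I\}.$$
Note that $\nu\cdot y=-\nu\cdot x$ on $\mathbb R^D$. Call a rational $\nu\in T$ *good* if $x,y\in F(\nu+N(x+y))$ for some $N\ge0$. By Lemma 2(a), this then holds for all larger $N$. The zero vector is good, and by reinforcement so are nonnegative rational combinations of good vectors.

We show that every rational vector of $T$ is good. The intersection of $T$ with a closed orthant is a pointed rational polyhedral cone. So it suffices to consider a rational $\nu$ that spans an extreme ray of such a cone.

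*Case 1: $\nu\cdot z=0$ for some $z\in I\setminus\{x,y\}$.* For large $N$,
$$\mathrm{MED}(\nu+N(x+y))=\{u\in I:\nu\cdot u=0\}.$$
This set contains $x$, $y$ and $z$, and $F$ selects some element $u$ of it. If $u\notin\{x,y\}$, the induction hypothesis for $(u,x)$ and $(u,y)$ shows that $x$ and $y$ are selected. If $u\in\{x,y\}$, it shows first that $z$ is selected, and then that $x$ and $y$ are.

*Case 2: there is no such $z$.* The only constraints that bind at $\nu$ are $\nu\cdot x=0$ and the vanishing of coordinates. Since $\nu$ spans an extreme ray, it has exactly two nonzero entries. After rescaling, $\nu=x_ke_k+y_le_l$.

No $z\in I$ has $z_k=x_k$ and $z_l=y_l$, because $\nu\cdot z\le0$. Let $c$ be the dilemma given by Lemma 4. By hypothesis $x,y\in F(c)$. Both agree with $\nu+(x+y)-c$, so $\nu$ is good by Lemma 2(a).

Now let $x,y\in\mathrm{MED}(\mu)$ and $x\in F(\mu)$. The restriction $\nu$ of $\mu$ to $D$ lies in $T$, so it is good. For large $N$, $x$ agrees with $\nu+N(x+y)-\mu$. Lemma 2(a) gives
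$$y\in F(\nu+N(x+y))\subseteq F(\mu).$$
The other implication is symmetric. ∎

We first recover the known result for rankings, in the form used in [7].

**Corollary 1 (Young and Levenglick [17]).** *Kemeny's rule is the only majority-preserving social preference function that satisfies reinforcement and commutes with permutations of the alternatives.*

*Proof.* The dilemmas of the preference agenda are the directed cycles. At a cycle $c$, Lemma 2(b) shows that all $k$-repairs are selected for some arc $k$. Rotating the alternatives along the cycle gives the same for every arc. Apply Theorem 2. ∎

At a margin $\mu$, say that $x$ *dominates* $y$ if
$$|\{k:x_k\mu_k\ge\tau\}|\ \ge\ |\{k:y_k\mu_k\ge\tau\}|$$
for all $\tau>0$, with strict inequality for some $\tau$. A rule is *supermajority efficient* [13] if it never selects a judgment set dominated by another element of $X$. This is the case of a single problem in the ensemble axiom of [14].

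**Corollary 2.** *On a McGarvey agenda, a supermajority efficient rule that satisfies reinforcement and continuity is the median rule.*

*Proof.* If $P$ is majority-consistent, efficiency gives $F(P)\subseteq\mathrm{ext}(\mu(P))$. For $x\in\mathrm{ext}(\mu(P))$ it also gives $F(tP+\langle x\rangle)=\{x\}$, so $x\in F(P)$ by continuity. Thus $F$ is majority-preserving.

Now let $\mu(P)=sc$ with $s>0$ and $c$ a dilemma, and let $x$ be a $k$-repair. For large $t$, the absolute margins of $tP+\langle x\rangle$ are $ts-1$ on $k$, $ts+1$ on $C\setminus\{k\}$, and $1$ elsewhere. The set $x$ overrules only the majority on $k$. Every other element of $X$ overrules either a majority in $C\setminus\{k\}$, or the majority on $k$ and at least one more. So $x$ dominates all other elements, and continuity gives $x\in F(P)$. Apply Theorem 2. ∎

## 5 Loser independence, neutrality, continuity

We now consider rules on $m$ issues. We write $K^X_x$ for the cells of $F_X$ when $X$ is McGarvey. For nonzero $c\in\{-1,0,1\}^m$, put
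$$\Omega_c=\{x\in\Omega: x\text{ does not agree with }c\}.$$
The only dilemma of $\Omega_c$ is $c$. Every agenda that has $c$ as a dilemma is contained in $\Omega_c$.

### 5.1 Loser independence

In the next two lemmas, $F$ satisfies majority-preservation, reinforcement and loser independence.

**Lemma 8.** *Let $X\subseteq Y$ be McGarvey agendas. If $F_Y(\mu)\subseteq X$, then $F_X(\mu)=F_Y(\mu)$. Moreover, $K^Y_x\subseteq K^X_x$ for all $x\in X$.*

*Proof.* For the first claim, realize a positive multiple of $\mu$ by an $X$-profile. For the second, apply the first claim and Lemma 3(b) to the rational interior points of $K^Y_x$, and take closures. ∎

The next lemma removes the restriction to McGarvey agendas. For a given profile, we enlarge the agenda by judgment sets that lose at that profile.

**Lemma 9.** *If $F_Y=\mathrm{MED}^w_Y$ for every McGarvey agenda $Y$, then $F_X=\mathrm{MED}^w_X$ for every agenda $X$.*

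*Proof.* Let $P$ be an $X$-profile with margin $\mu$. If $\mu=0$, both rules select $X$. Otherwise put $\nu=(w_k\mu_k)_k$, choose $x\in\mathrm{MED}^w_X(P)$, and let $M=\nu\cdot x$. The scores of the voters' own judgment sets sum to $\nu\cdot\mu>0$, so $M>0$. Define
$$Y=X\cup\{y\in\Omega:\nu\cdot y<M\}.$$
Then $\mathrm{MED}^w_Y(P)=\mathrm{MED}^w_X(P)$. By loser independence it suffices to show that $Y$ is McGarvey.

Suppose that $v\ne0$ and $v\cdot y\le0$ for all $y\in Y$. Both $x$ and $-x$ lie in $Y$, so $v\cdot x=0$. For an issue $k$ with $v_k\ne0$, let $x'$ be $x$ with its $k$-th sign changed.

- If $v_kx_k<0$, then $v\cdot x'>0$. So $x'\notin Y$ and $\nu\cdot x'\ge M$. This gives $\nu_kx_k\le0$, and hence $v_k\mu_k\ge0$.
- If $v_kx_k>0$, then $v\cdot(-x')>0$. So $\nu\cdot(-x')\ge M$. This gives $\nu_kx_k\ge M>0$, and hence $v_k\mu_k>0$.

The second case occurs, because $v\ne0$ and $v\cdot x=0$. Thus $v\cdot\mu>0$. This is impossible, since $\mu$ is a sum of elements of $Y$. ∎

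### 5.2 Neutrality

**Theorem 3.** *For every $m$, the median rule is the only rule on $m$ issues that satisfies majority-preservation, reinforcement, neutrality and loser independence.*

*Proof.* The median rule has these properties by Proposition 1. Let $F$ have them too. By Lemma 9 it suffices to show that $F_X=\mathrm{MED}_X$ for McGarvey $X$.

*Step 1: $F_X(\mu)\subseteq\mathrm{MED}_X(\mu)$ for every McGarvey $X$.* Let $c$ be a dilemma of $X$. The agenda $\Omega_c$ contains $X$, so it is McGarvey. For distinct $k,l\in C$, let $\pi_{kl}$ be the relabelling that exchanges $c_ke_k$ and $c_le_l$ and fixes the other unit vectors. It preserves $c$ and $\Omega_c$.

By Lemma 2(b) and neutrality, $F_{\Omega_c}(c)$ contains all repairs of $c$ in $\Omega_c$. So $F_{\Omega_c}$ is the median rule, by Theorem 2. By Lemma 8, $c$ is then a balance point for $F_X$. This holds for every dilemma of $X$, so Lemma 6 shows that $F_X$ and $\mathrm{MED}_X$ have the same cells.

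*Step 2: for every dilemma $c$ of a McGarvey agenda $X$, the set $F_X(c)$ contains all repairs.* Suppose not. Choose repairs $x\in F_X(c)$ and $y\in X\setminus F_X(c)$ with $|D(x,y)|$ minimal. No other repair lies in $X\cap[x,y]$, since it would form a closer such pair with $x$ or with $y$.

Obtain $Y$ from $\Omega$ by deleting every $z\in[x,y]\setminus\{x,y\}$ that violates at most one judgment of $c$. Then $X\subseteq Y$, so $Y$ is McGarvey. For $\mu=c+N(x+y)$ with $N$ large, we have $\mathrm{MED}_Y(\mu)=\{x,y\}$. By Step 1, $F_Y(\mu)\subseteq\{x,y\}$.

Say that $x$ is an $l$-repair and $y$ is a $k$-repair. Let $\pi$ change the signs of the issues in $D(x,y)\setminus C$ and, if $k\ne l$, also apply $\pi_{kl}$. This relabelling exchanges $x$ and $y$ and fixes $c$. It therefore preserves $\mu$ and $Y$. Neutrality gives $F_Y(\mu)=\{x,y\}$, and Lemma 8 gives $F_X(\mu)=\{x,y\}$.

But $F_X(\mu)\subseteq F_X(c)$ by Lemma 2(a), which contradicts $y\notin F_X(c)$.

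Theorem 2 now gives $F_X=\mathrm{MED}_X$. ∎

**Proposition 2.** *For $m\ge4$, none of the four properties in Theorem 3 can be omitted.*

*Proof.* Each of the following rules differs from the median rule and has the other three properties.

1. *Without majority-preservation:* always select all of $X$.
2. *Without reinforcement:* the maximal Condorcet rule. It selects all repairs of a dilemma even when the margins are unequal.
3. *Without neutrality:* a weighted median rule with unequal weights.
4. *Without loser independence:* on each $X$, use the weighted median rule with $w_k=1/d_k$, where $d_k$ counts the issues equivalent on $X$ to $\varphi_k$ or to $\neg\varphi_k$.

To see that the last rule differs from the median rule, let
$$X=\{(+,+,-,-),\ (-,-,+,-),\ (-,-,-,+)\},$$
with any further issues constant, and take one voter for each element. That rule selects all three elements, while the median rule selects only the last two. ∎

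### 5.3 Continuity

Without neutrality, a rule could in principle weigh the issues differently in each dilemma and under each constraint. With at least four issues, the axioms exclude this.

**Theorem 4.** *Let $m\ge4$. A rule on $m$ issues satisfies majority-preservation, reinforcement, continuity and loser independence if and only if it is $\mathrm{MED}^w$ for some $w\in\mathbb R^m_{>0}$. The vector $w$ is unique up to a positive factor.*

*Proof.* One direction is Proposition 1. For the other, let $F$ have the four properties. Steps 1 and 2 use only $m\ge3$.

*Step 1: weights for each dilemma.* Let $c\in\{-1,0,1\}^m$ be nonzero on three distinct issues $j,k,l$. Put
$$Z=\{x\in\Omega: x_j=-c_j\ \text{ or }\ x_kx_l=-c_kc_l\}\subseteq\Omega_c .$$
This agenda is McGarvey. To see this, suppose $v\cdot x\le0$ on $Z$. Two elements of $Z$ sum to $2c_je_j$, so $c_jv_j\ge0$. Also $Z$ contains all $x$ with $x_j=-c_j$, two of which sum to $-2c_je_j$, so $c_jv_j\ge0$ and $\sum_{i\ne j}|v_i|\le c_jv_j$. The first pair in fact gives $v\cdot 2c_je_j\le0$, that is, $c_jv_j\le0$. Hence $v=0$.

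Thus $\Omega_c$ is McGarvey whenever $|C|\ge3$. By Lemma 7 we can choose a balance point $p^c$ of $c$ for $F_{\Omega_c}$. For $k,l\in C$, put
$$w^c_k=1/|p^c_k|,\qquad r_{kl}(c)=\log(w^c_k/w^c_l).$$

*Step 2: comparing two dilemmas.* Let $c$ and $c'$ both be nonzero on distinct issues $j,k,l$. Suppose that $c_kc_l=c'_kc'_l$, and that $c_ic'_i\ge0$ for all $i\notin\{k,l\}$. We claim that
$$r_{kl}(c)=r_{kl}(c').\tag{2}$$

The agenda $Z$ of Step 1 is contained in both $\Omega_c$ and $\Omega_{c'}$. Choose $x$ that agrees with $c$ and $c'$ outside $\{k,l\}$ and has $x_kx_l=-c_kc_l$. Obtain $y$ from $x$ by changing the signs of $k$ and $l$. Then $x,y\in Z$, and both are repairs of $c$ in $\Omega_c$ and of $c'$ in $\Omega_{c'}$.

By Lemma 8, both $p^c$ and $p^{c'}$ lie in $K^Z_x\cap K^Z_y$. The separating form $h_{xy}$ for $F_Z$ vanishes at both points, so
$$a_k|p^c_k|=a_l|p^c_l|,\qquad a_k|p^{c'}_k|=a_l|p^{c'}_l|.$$
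Since $D(x,y)=\{k,l\}$, the coefficients $a_k,a_l$ are not both zero. This proves (2).

*Step 3: a single weight vector.* Let $u\in\Omega$. By (2), $r_{kl}(u)$ is unchanged when the signs of both $u_k$ and $u_l$ change. It is also unchanged when the sign of one other entry $u_i$ changes. For this, compare both vectors with the vector obtained by setting entry $i$ to zero, using an issue $j\notin\{i,k,l\}$. This is where $m\ge4$ is needed.

So $r_{kl}(u)=\alpha_{kl}+\beta_{kl}u_ku_l$ for some constants. For distinct $j,k,l$ we have
$$r_{jk}(u)+r_{kl}(u)+r_{lj}(u)=0\qquad\text{for all }u\in\Omega.\tag{3}$$
The functions $1,\ u_ju_k,\ u_ku_l,\ u_lu_j$ are linearly independent, so every $\beta_{kl}$ is zero. Hence all the $w^u$ are proportional to one vector $w$.

For any $c$ with $|C|\ge3$, apply (2) to $c$ and a vector $u\in\Omega$ that agrees with it. This shows that $w^c$ is proportional to the restriction of $w$ to $C$.

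*Step 4: conclusion.* Let $c$ be a dilemma of a McGarvey agenda $X$. Then $|C|\ge3$. By Step 3 and Lemma 8, $(c_k/w_k)_k$ is a balance point for $F_X$. It is also one for $\mathrm{MED}^w_X$. Lemmas 6 and 3(d) give $F_X=\mathrm{MED}^w_X$, and Lemma 9 extends this to all agendas.

Finally, on $\Omega_u$ and at a margin with sign vector $u\in\Omega$, the rule overrules an issue that minimizes $w_k|\mu_k|$. Varying $\mu$ determines all ratios $w_k/w_l$. ∎

For $m\le2$ every profile is majority-consistent, so majority-preservation alone determines the rule. The case $m=3$ is exceptional. Its proof is in the Appendix.

**Proposition 3.** *The rules on three issues that satisfy the four properties of Theorem 4 are exactly the following. Choose $w,w'\in\mathbb R^3_{>0}$, and apply $\mathrm{MED}^w$ when $\mu_1\mu_2\mu_3\ge0$ and $\mathrm{MED}^{w'}$ otherwise.*

On the preference agenda with three alternatives, such a rule may resolve the two Condorcet cycles with unrelated weights. So Theorem 1 also covers rules that are not weighted median rules.

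## 6 Summary

The table lists our results on majority-preserving rules that satisfy reinforcement.

| Domain | Further properties | Conclusion |
|---|---|---|
| One McGarvey agenda | continuity | determined by its choices at dilemmas |
| One McGarvey agenda | all repairs tie at each dilemma with equal margins | the median rule |
| All agendas | loser independence, neutrality | the median rule |
| All constraints on $m\ge4$ issues | loser independence, continuity | the weighted median rules |
| All constraints on 3 issues | loser independence, continuity | the rules of Proposition 3 |

Lang et al. [7] found one rule on their list that combines majority-preservation with reinforcement. Theorem 3 shows that adding other neutral, loser-independent rules to the list cannot produce a second.

Some questions are not settled here. We do not classify the rules that are neither neutral nor continuous. On a single McGarvey agenda, Lemmas 6 and 7 describe each continuous, majority-preserving and reinforcing rule by finitely many numbers, but we do not determine which families of balance points can occur.

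## References

1. M. A. Aizerman and A. V. Malishevski. General theory of best variants choice: some aspects. *IEEE Transactions on Automatic Control* 26, 1981.
2. J.-P. Barthélemy and B. Monjardet. The median procedure in cluster analysis and social choice theory. *Mathematical Social Sciences* 1, 1981.
3. H. Chernoff. Rational selection of decision functions. *Econometrica* 22, 1954.
4. F. Dietrich. Scoring rules for judgment aggregation. *Social Choice and Welfare* 42, 2014.
5. U. Endriss, U. Grandi and D. Porello. Complexity of judgment aggregation. *Journal of Artificial Intelligence Research* 45, 2012.
6. S. Konieczny and R. Pino Pérez. Merging information under constraints: a logical framework. *Journal of Logic and Computation* 12, 2002.
7. J. Lang, G. Pigozzi, M. Slavkovik, L. van der Torre and S. Vesic. A partial taxonomy of judgment aggregation rules and their properties. *Social Choice and Welfare* 48, 2017. arXiv:1502.05888.
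8. C. List and P. Pettit. Aggregating sets of judgments: an impossibility result. *Economics and Philosophy* 18, 2002.
9. D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21, 1953.
10. F. R. McMorris, H. M. Mulder and F. S. Roberts. The median procedure on median graphs. *Discrete Applied Mathematics* 84, 1998.
11. M. K. Miller and D. Osherson. Methods for distance-based judgment aggregation. *Social Choice and Welfare* 32, 2009.
12. K. Nehring and M. Pivato. Incoherent majorities: the McGarvey problem in judgement aggregation. *Discrete Applied Mathematics* 159, 2011.
13. K. Nehring and M. Pivato. Majority rule in the absence of a majority. *Journal of Economic Theory* 183, 2019.
14. K. Nehring and M. Pivato. The median rule in judgement aggregation. *Economic Theory* 73, 2022. Preprint: MPRA Paper 84258.
15. H. P. Young. An axiomatization of Borda's rule. *Journal of Economic Theory* 9, 1974.
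16. H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics* 28, 1975.
17. H. P. Young and A. Levenglick. A consistent extension of Condorcet's election principle. *SIAM Journal on Applied Mathematics* 35, 1978.

## Appendix: Proof of Proposition 3

Any two strict majorities share a voter. So if an $X$-profile on three issues is not majority-consistent, its margin has a sign vector $u\in\Omega$ that is a dilemma of $X$. The three neighbours of $u$, obtained by changing one sign, then lie in $X$. Every weighted median rule selects among these neighbours. Call $u_1u_2u_3$ the *parity* of $u$.

*Necessity.* Steps 1 and 2 in the proof of Theorem 4 apply. Two distinct vectors with the same parity and the same product $u_ku_l$ differ exactly on $k$ and $l$. By (2), on each parity class $r_{kl}(u)$ is therefore a function of $u_ku_l$.

The functions $1,\ u_1u_2,\ u_2u_3,\ u_3u_1$ are linearly independent on each class. By (3), $w^u$ is proportional to a fixed $w$ on the positive class and to a fixed $w'$ on the negative class.

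By Lemmas 6 and 3(d), $F_{\Omega_u}$ is the weighted median rule with weights $w^u$. At a majority-inconsistent $X$-profile with sign vector $u$, it selects neighbours of $u$, which lie in $X$. Loser independence gives the stated outcome on $X$. Majority-preservation gives it at all other profiles.

*Sufficiency.* Let $F$ be the rule defined by $w$ and $w'$. The choice of weights depends only on the margin, so majority-preservation and loser independence follow from Proposition 1.

For continuity, note that the same weight vector $v\in\{w,w'\}$ is used at $tP+Q$ for all large $t$. Thus $F_X(tP+Q)\subseteq\mathrm{MED}^v_X(P)$ for large $t$. Moreover $\mathrm{MED}^v_X(P)=F_X(P)$: either $P$ is majority-consistent, or its margin has no zero entry and has the same signs as that of $tP+Q$.

For reinforcement, suppose first that all three-element dilemmas of $X$ have the same parity. Then $F_X$ is a weighted median rule.

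Otherwise $X$ has two such dilemmas of opposite parities. They cannot be neighbours, so they are $u$ and $-u$, and $X=\Omega\setminus\{u,-u\}$. Let $x\in F_X(P)\cap F_X(Q)$. Exchanging the names $u$ and $-u$ if necessary, assume that $x$ is a neighbour of $u$. Let $v$ be the weight vector used for the parity of $u$.

The rules $F_X$ and $\mathrm{MED}^v_X$ can differ only at margins with sign vector $-u$, where neither selects $x$. So they coincide at $P$ and at $Q$. Then $x\in\mathrm{MED}^v_X(P+Q)$, so they also coincide at $P+Q$. Reinforcement of $\mathrm{MED}^v_X$ gives $F_X(P+Q)=F_X(P)\cap F_X(Q)$. ∎
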